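# Enforcing Query Stability in Decoupled Monotonic Data-Aware Business Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A query is stable in a business process if no execution changes its answer. When it is not, the owner of the process wants to know whether suitable decisions can protect the answer. We study this question for monotonic data-aware business processes, without timestamps and without initially running instances. An environment starts and schedules any number of instances with arbitrary data, and a controller chooses among the enabled transitions at decision places.

We consider *decoupled* processes. Their decision conditions are positive, and relations that are negated or read by a decision condition are written only by negation-free steps that are not decisions and that copy input data. All other rules may be recursive and may write many facts at once.

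For these processes we prove that every controller is dominated by one of finitely many *policies*. A policy sees only the constants and the order of the values in the input record, and the order in which finitely many conjunctive patterns became true of them. As a consequence, the least bound on the number of new answers to a conjunctive query that a controller can guarantee is computable, and so is an optimal controller. The decision problem is 2NExpTime-complete, and NExpTime-complete in data complexity. It becomes undecidable if any one of the four conditions defining decoupled processes is dropped. The proof rests on an on-line version of a structural Ramsey theorem.

## 1 Introduction

An answer computed from the database of an organization may be out of date as soon as the next case has been handled. Savković, Marengo and Nutt [21] call a query *stable* if no execution of the organization's process can change its answer. They introduce monotonic data-aware business processes (MDBPs), in which any number of instances read and extend a shared database, and they determine for which variants stability can be decided.

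A query fails this test if a single execution changes its answer. Many of the choices in an execution, however, belong to the organization, which approves, rejects and assigns. It needs to know whether these choices can be made so that the answer stays as it is, whatever cases come in. We call this *enforcing* stability.

For example, suppose that each case names two students and that, if they differ, an office must appoint one as the reviewer of the other. Rules compute who reviews whom directly or indirectly, and a query asks for the students on a cycle. The query is not stable. Still, the office can keep its answer empty by always appointing the student whose name comes first.

Often the available choices depend on the data. Suppose that students apply for one of two grants, and that an application may be rejected only if the same student's application for the other grant is on file. A query lists the students who hold both. If applications are filed before they are decided, then rejecting whenever permitted keeps the answer empty. If they are filed afterwards, nothing does, since two applications may be decided before either is on file.

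**Approach.** These examples lead to three questions. (1) What does a controller have to know and remember? (2) Can one compute the best controller? (3) Which features of a process make this impossible? We answer them for MDBPs without timestamps and without initially running instances. We put no bound on the number of instances, the number of values or the size of the database.

(1) **Finitely Many Policies.** A controller may inspect the entire past, and it need not be computable. We show that in *decoupled* processes (Definition 2) this power is of no use. For every controller there is a finite table, called a policy, such that every database reachable under the policy embeds into one reachable under the controller (Theorem 12).

(2) **Optimal Control.** For decoupled processes and conjunctive queries we compute the least bound on the number of new answers that can be guaranteed, and we give matching complexity bounds (Theorem 15). This turns the test of [21] into a synthesis procedure. It also gives a measure of instability, which is asked for there.

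(3) **The Border of Decidability.** Decoupled processes are defined by four syntactic conditions. Dropping any one of them makes enforcement undecidable (Theorem 4).

The analysis of positive processes in [21] merges all new values into one. This cannot work for control, where the environment may need non-elementarily many values to win (Proposition 17). We let the environment submit so many cases that, by a Ramsey theorem, the controller treats some of them uniformly. Two obstacles arise. The uniform behaviour must not depend on facts that arrive later, which calls for an on-line Ramsey theorem (Section 6). Moreover, the facts that can be written depend on the controller's own choices. We deal with this by applying the theorem to an upper bound on the database that the environment fixes in each round (Section 7).

## 2 Controlled Processes

**Notation.** The domain consists of a finite set $C$ of *constants* and an infinite set of *values*. All elements mentioned in the process model, the initial database and the query are constants. We write $\mathrm{val}(\cdot)$ for the set of values occurring in an object. A *renaming* is an injective map on values, extended by the identity on $C$.

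Processes compare values only for equality. To describe controllers we order the values and identify them with $\mathbb Q$. Any infinite linear order would serve, since a play involves finitely many values.

**Process Model.** As in [21], a process model $\mathcal P$ is a finite directed multigraph of *places* and $m$ *transitions*, with a place *start*. Each instance carries an immutable *record* $\bar a$, a tuple of fixed length $k$. A record is *over* $X$ if $\mathrm{val}(\bar a)\subseteq X$.

A transition $t$ has an *execution condition* $E_t$ and at most one *writing rule* $R(\bar u)\leftarrow B_t$. Both $E_t$ and $B_t$ are conjunctions of one atom $\mathit{In}(\bar s)$, database atoms and negated database atoms. Every variable must occur in a positive atom of the conjunction. The atom $\mathit{In}(\bar s)$ is matched against the record. A *copy rule* is a writing rule whose body consists of the $\mathit{In}$-atom alone.

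We make one addition. Some places with outgoing transitions are marked as *decision places*, and the transitions leaving them are *decisions*. All other places and transitions are *ordinary*. A *controlled process*, or simply a process, is a pair $\mathcal B=\langle\mathcal P,\mathcal D\rangle$, where $\mathcal D$ is a finite database.

**Plays.** A transition $t$ is *enabled* for an instance at its source if $E_t$ has a match in the current database and the record of the instance. *Traversing* $t$ moves the instance to the target of $t$ and inserts the heads of all matches of $B_t$.

A *play* is a finite sequence of steps that begins with $\mathcal D$ and no instances. In each step the environment does one of the following:

- it starts an instance at *start*, with any record;
- it lets an instance at an ordinary place traverse an enabled transition;
- it *prompts* an instance at a decision place for which some decision is enabled. The controller chooses an enabled decision, and the instance traverses it.

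A *controller* is any function that makes this choice, given the play so far and the prompted instance. Several instances may have the same record.

## 3 The Enforcement Problem

**Definition 1 (Enforcement).** Let $Q$ be a conjunctive query. The *cost* of a controller is the supremum of $|Q(\mathcal D')\setminus Q(\mathcal D)|$ over all databases $\mathcal D'$ reachable under it. The *enforcement problem* asks, given $\mathcal B$, $Q$ and a number $b$, whether some controller has cost at most $b$. Stability of $Q$ is *enforceable* if some controller has cost 0.

For a process without decision places, enforceability is stability in the sense of [21].

**Definition 2 (Restrictions).** A database relation is *watched* if it occurs in the condition of a decision or occurs negated anywhere in $\mathcal P$. A process is *decoupled* if

- **(C1)** the conditions of decisions contain no negation,

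and every transition that writes a watched relation

- **(C2)** is ordinary,
- **(C3)** has no negation in its condition, and
- **(C4)** has a copy rule.

A process is *static* if it satisfies (C1) and writes no watched relation.

Transitions that write other relations may use recursion, joins and negation freely. Which watched facts get written may also depend on earlier decisions. The reviewing example is static, and both versions of the grant example are decoupled. Timestamps aside, the fresh positive and the fresh read-only-write-only MDBPs of [21] are static processes without decisions.

**Complexity Measures.** For *data complexity*, $\mathcal P$ and $Q$ are fixed. For *combined complexity*, everything is part of the input.

**Roadmap.** Table 1 lists the results. Sections 5 and 6 develop the tools for its last two rows.

| Processes | Data | Combined | Section |
|---|---|---|---|
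| any three of (C1)–(C4) | undecidable | undecidable | 4 |
| decoupled | NExpTime | 2NExpTime | 7 |
| static | NP | NExpTime | 8 |

*Table 1. Complexity of enforcement. The decidable cases are complete for the classes shown. All lower bounds hold for $b=0$.*

## 4 Undecidable Processes

All our lower bounds use tilings. A domino system is a finite set of tiles with horizontal and vertical compatibility relations. Let $u$ be a word of $n$ tiles and let $n\le\ell\le\omega$. An *$\ell$-tiling* is a compatible assignment of tiles to the pairs $(i,j)$ with $i,j<\ell$ whose bottom row begins with $u$.

We use the standard encoding of Turing machines by tiles (see [7]). For each of $\ell=n$, $2^n$, $2^{2^n}$ and $\omega$, it gives a fixed domino system for which the existence of an $\ell$-tiling, given $u$, is respectively NP-hard, NExpTime-hard, 2NExpTime-hard and undecidable.

**Tiling Module.** Our nets have an ordinary start place, loops at this place that carry Datalog rules, and branches that leave it. We omit unused record positions and trivial $\mathit{In}$-atoms.

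The tiling module has one branch, for records $(x,y)$. An ordinary transition tests $\mathit{Pos}(x)$ and $\mathit{Pos}(y)$. It leads to a decision place that has, for each tile $d$, an unconditional decision writing $\mathit{Tile}(x,y,d)$. For each horizontally incompatible pair $(d,d')$ there is a rule

$$\mathit{Bad}\leftarrow \mathit{Tile}(X,Y,d),\ \mathit{Tile}(X',Y,d'),\ \mathit{Next}(X,X'),$$

and similarly for vertical pairs. The database holds $S(j,j+1)$ for $j<n-1$, and $\mathit{Wrong}(j,d)$ whenever $d\ne u_j$. The bottom row is checked by

$$\begin{aligned}
\mathit{Nth}(X,0)&\leftarrow \mathit{Zero}(X),\\
\mathit{Nth}(X',J')&\leftarrow \mathit{Nth}(X,J),\ \mathit{Next}(X,X'),\ S(J,J'),\\
\mathit{Bad}&\leftarrow \mathit{Tile}(X,Y,T),\ \mathit{Nth}(X,J),\ \mathit{Zero}(Y),\ \mathit{Wrong}(J,T).
\end{aligned}$$

The query is $Q\leftarrow\mathit{Bad}$. The module makes no relation watched.

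**Lemma 3.** *Add the module to a process that, among the relations of the module, writes at most $\mathit{Pos}$, $\mathit{Zero}$ and $\mathit{Next}$. Assume the following.*

*(a) The controller can ensure that every element in a fact of these three relations has a number $\nu(x)<\ell$, fixed by the time the fact appears, such that $\mathit{Zero}(x)$ implies $\nu(x)=0$ and $\mathit{Next}(x,x')$ implies $\nu(x')=\nu(x)+1$.*

*(b) For every finite $\ell'\le\ell$, the environment can force a $\mathit{Next}$-chain of $\ell'$ distinct elements of $\mathit{Pos}$ that starts in $\mathit{Zero}$.*

*Then stability of $Q$ is enforceable iff there is an $\ell$-tiling.*

*Proof.* Given a tiling, the controller ensures (a) and answers $(x,y)$ with the tile at $(\nu(x),\nu(y))$. Then no rule for $\mathit{Bad}$ ever has a match.

If there is no tiling, there is none for some finite $\ell'$ with $n\le\ell'\le\ell$, by compactness if $\ell=\omega$. The environment forces a chain of that length, asks for a tile for every pair of its elements, and runs the rules. This produces $\mathit{Bad}$. ∎

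**Theorem 4 (Undecidability).** *For each of (C1)–(C4), enforceability of stability is undecidable for processes that satisfy the other three conditions, already in data complexity.*

*Proof.* Take $\ell=\omega$ and put $\mathit{Pos}(0)$ and $\mathit{Zero}(0)$ into $\mathcal D$. Add a branch for records $(x,y)$ that tests $\mathit{Pos}(x)$ and later reaches a decision place. There the instance can always be *accepted*, after which it writes $\mathit{Next}(x,y)$ and $\mathit{Pos}(y)$. It can be *refused*, and then stops, if $y=0$. We complete the branch in four ways.

*Without (C1).* Before the decision, the instance writes $\mathit{Same}(x,x)$ and $\mathit{Claim}(x,y)$. A second refusal has the condition $\mathit{Claim}(X',y)\wedge\neg\mathit{Same}(X',x)$. It is enabled exactly when some $x'\neq x$ has claimed $y$.

*Without (C2).* The accepting decision writes $\mathit{Used}(y)$. A second refusal has the condition $\mathit{Used}(y)$.

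*Without (C3).* Before the decision, one ordinary transition tests $\neg\mathit{Used}(y)$ and writes $\mathit{Used}(y)$.

*Without (C4).* Let $\mathcal D$ contain $\mathit{Inc}(0,1)$ and $\mathit{Inc}(1,2)$. Before the decision, the instance writes $M(x,y,0)$ and then applies

$$M(X,Y,Z')\leftarrow \mathit{In}(X,Y),\ M(X',Y,Z),\ \mathit{Inc}(Z,Z').$$

A second refusal has the condition $M(x,y,2)$. The first instance to apply the rule for $y$ writes only $M(x,y,1)$. Every later one enables its own refusal.

In each case let the controller refuse whenever it can. Then all accepted instances with the same $y$ have the same $x$, and $y\ne0$. Setting $\nu(0)=0$, and $\nu(y)=\nu(x)+1$ on acceptance, gives (a). If the environment links new values in a chain, using one instance per link, then no refusal is ever enabled. This gives (b). ∎

## 5 Policies

From now on $\mathcal B$ is decoupled. Let $w$ bound $k$, the arities of relations, the number of atoms in a condition, and the number of variables in a transition or in $Q$.

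**Patterns and Traces.** A *template* is either the set of database atoms in the condition of a decision, or a single atom over a watched relation with distinct variables. A *pattern* is obtained from a subset of a template by substituting domain elements for some variables. The other variables are read existentially. In particular, every watched fact is a pattern. Patterns are closed under subsets and further substitution.

Let $\mathcal D_0$ be the watched part of $\mathcal D$. A *board* is a finite set of watched facts that contains $\mathcal D_0$. The *trace* of a board $H$ on a finite set $X$ of values is

$$\mathrm{tr}(H,X)=\{\pi \mid \pi\text{ is a pattern},\ \mathrm{val}(\pi)\subseteq X,\ H\models\pi\}.$$

By (C1), a record $\bar a$ and the trace on $\mathrm{val}(\bar a)$ determine which decisions are enabled for $\bar a$.

**Lemma 5 (Gluing).** *Let $H,H'$ be boards and $X\subseteq Y$ finite sets of values with $\mathrm{val}(H')\subseteq Y$ and $\mathrm{val}(H)\cap Y\subseteq X$. If $\mathrm{tr}(H,X)\subseteq\mathrm{tr}(H',X)$, then $\mathrm{tr}(H\cup H',Y)=\mathrm{tr}(H',Y)$.*

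*Proof.* Let $h$ be a match in $H\cup H'$ of a pattern $\pi$ with values in $Y$. Take the atoms that $h$ does not send into $H'$, and substitute $h(Z)$ for each variable $Z$ with $h(Z)\in C\cup X$. The resulting pattern $\pi'$ is true in $H$ and has its values in $X$. So it has a match $h'$ in $H'$.

The remaining variables of $\pi'$ are sent by $h$ to values of $H$ outside $X$. These do not occur in $H'$, so the variables do not occur in the other atoms of $\pi$. Using $h'$ on them and $h$ elsewhere matches $\pi$ in $H'$. The converse inclusion is clear. ∎

**Histories and Profiles.** A *history* $G$ is a finite set of watched facts, each with a positive rational *time*. For $s\ge0$, the board $G_s$ consists of $\mathcal D_0$ and the facts with time at most $s$. In a union of histories a fact keeps its earliest time. In the history of a play, each new watched fact has the number of the step that first wrote it.

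The *profile* of $\bar a$ in $G$ at time $s$ consists of $\bar a$ and the increasing list of the distinct traces $\mathrm{tr}(G_{s'},\mathrm{val}(\bar a))$ for $0\le s'\le s$. We identify profiles that differ by an increasing renaming. There are finitely many profiles.

**Definition 6 (Policy).** A *policy* $\sigma$ assigns to each decision place $p$ and each profile a decision leaving $p$. This decision must be enabled according to the last trace of the profile, if any decision leaving $p$ is. A policy acts as a controller by using the current profile of the prompted record.

The order of events matters. Suppose that $x$ may be marked red if $A(x)$ holds and blue if $B(x)$ holds, and that the query asks for elements with both marks. A policy keeps the answer empty by following whichever of the two facts came first.

**Derivations.** We evaluate a policy $\sigma$ against an arbitrary history $G$, whether or not a play produces it. We use auxiliary atoms $\mathit{At}_p(\bar a)$ and $\mathit{Ans}(\bar c)$, and judgments $\alpha@s$ for $s>0$, read as "$\alpha$ is available before time $s$".

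A condition or rule body *holds for $\bar a$ at $s$* under an assignment if the assignment sends its $\mathit{In}$-atom to $\mathit{In}(\bar a)$, every positive database atom to a fact $\beta$ with $\beta@s$, and every negated atom to a fact outside $G_s$. Judgments are derived as follows.

- **(D1)** $\alpha@s$ holds for every $\alpha\in\mathcal D$ and every $\alpha=\mathit{At}_{\mathit{start}}(\bar a)$.
- **(D2)** Let $t$ lead from $p$ to $p'$, and let $0<s'<s$. Suppose that
  1. $\mathit{At}_p(\bar a)@s'$, and $E_t$ holds for $\bar a$ at $s'$;
  2. if $t$ is a decision, then $\sigma$ chooses $t$ for $p$ and the profile of $\bar a$ at $s'$;
  3. if $t$ copies a watched fact from $\bar a$, then this fact is in $G_{s'}$.

  Then $\mathit{At}_{p'}(\bar a)@s$. If also $B_t$ holds for $\bar a$ at $s'$, then $\alpha@s$ for the corresponding head $\alpha$. We say that the rule is *applied at* $s'$.
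- **(D3)** $\mathit{Ans}(\bar c)@s$ holds if $\bar c$ is an answer to $Q$ over the facts available before $s$.

Let $\mathrm{Out}(\sigma,G)$ be the set of database facts available before some time, and put

$$\mathrm{cost}^*(\sigma)=\sup_G\ |Q(\mathrm{Out}(\sigma,G))\setminus Q(\mathcal D)|.$$

**Lemma 7.** *The database reached by a play under $\sigma$ is contained in $\mathrm{Out}(\sigma,G)$, where $G$ is the history of the play. Hence the cost of $\sigma$ is at most $\mathrm{cost}^*(\sigma)$.*

*Proof.* By induction on $i$, the facts and the positions of instances after step $i$ are available before every $s>i$. A start is covered by (D1). A traversal of $t$ in step $i$ is covered by (D2), applied at $i$. Indeed, if $t$ is a decision or involves negation, then by (C2)–(C4) it writes no watched fact. In that case $G_i=G_{i-1}$ is the watched part of the database on which $t$ was evaluated. If $t$ writes a watched fact, that fact is in $G_i$. ∎

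## 6 An On-line Ramsey Theorem

An *$r$-history* is a history with times in $\{1,\dots,r\}$. Its *diagram* on a finite set $X$ of values is

$$(X,\ \mathrm{tr}(G_1,X),\dots,\mathrm{tr}(G_r,X)).$$

We call this an $r$-diagram and say that $G$ *realizes* it. A diagram restricts to every subset of $X$, and its restriction to $\emptyset$ is its *kernel*. Isomorphisms of diagrams are increasing renamings. The *$r$-type* of a record $\bar a$ consists of $\bar a$ and the first $r$ traces on $\mathrm{val}(\bar a)$, up to isomorphism. It determines the kernel.

**Colouring a Finished History.** A class $\mathcal K$ of finite structures is *Ramsey* if for all $A,B\in\mathcal K$ and all $q$ there is $Z\in\mathcal K$ such that every $q$-colouring of the copies of $A$ in $Z$ is constant within some copy of $B$. Let $L$ be a finite relational language containing $<$. The class $\mathcal O$ of all finite $L$-structures linearly ordered by $<$ is Ramsey [2, 19].

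A structure is *irreducible* if any two distinct elements occur together in a tuple. A *homomorphism-embedding* is a homomorphism that is an embedding on every irreducible substructure. *Strong amalgamation* is amalgamation that identifies no elements outside the common part. We use the following special case of the theorem of Hubička and Nešetřil on locally finite subclasses.

**Theorem 8 ([17]).** *Let $\mathcal K\subseteq\mathcal O$ be closed under isomorphisms and substructures and have strong amalgamation. Suppose there is a number $e$ such that a finite $L$-structure $U$ has an injective homomorphism-embedding into a member of $\mathcal K$ whenever*

*(i) $U$ has a homomorphism-embedding into a member of $\mathcal O$, and*

*(ii) every substructure of $U$ with at most $e$ elements has a homomorphism-embedding into a member of $\mathcal K$.*

*Then $\mathcal K$ is Ramsey.*

**Lemma 9.** *For every finite nonempty family of $r$-diagrams with kernel $\kappa$ and every $q$, there is an $r$-diagram $Z$ with kernel $\kappa$ and the following property. For every $q$-colouring of the records over $Z$ there is a function $f$ on $r$-types such that each member of the family has a copy in $Z$ in which every record has the colour that $f$ gives to its type.*

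*Proof.* Besides $<$, let $L$ have a $d$-ary relation $P_{\pi,j}$ for each $j\le r$ and each pattern $\pi$ with $\mathrm{val}(\pi)=\{1,\dots,d\}$, where $d\ge1$. In a diagram it holds of $v_1<\dots<v_d$ if the renamed pattern $\pi[\bar v]$ is in the $j$-th trace. Let $\mathcal K$ be the class of structures isomorphic to $r$-diagrams with kernel $\kappa$. It is closed under substructures. We verify the other hypotheses of Theorem 8.

*Amalgamation.* Take two diagrams with a common part $X$, possibly empty. Rename them and their realizing histories so that the two sides share only the values in $X$. By Lemma 5, used at each time and in both directions, the union of the histories realizes both diagrams.

*The local condition.* Let $e=w+w^2$, and let $U$ satisfy (i) and (ii). By (i), the relation $<$ of $U$ is acyclic, and it linearly orders every irreducible substructure. We can therefore regard $U$ as a set of values whose order extends this relation. By (ii), every tuple in a relation $P_{\pi,j}$ is increasing.

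Say that a pattern is *listed at* $j$ if it is $\pi[\bar v]$ for a tuple $\bar v\in P_{\pi,j}$ of $U$, or if it lies in the $j$-th trace of $\kappa$. For each pattern listed at $j$, replace its variables by values used nowhere else, and give the resulting facts time $j$. Call this its *frozen copy*. Let $H$ be the union of all frozen copies. Every pattern listed at $j$ is true in $H_j$.

Conversely, let $\pi$ be true in $H_j$, where $\mathrm{val}(\pi)$ is empty or lies in an irreducible substructure of $U$. We claim that $\pi$ is listed at $j$. A match of $\pi$ uses $\mathcal D_0$ and at most $w$ frozen copies. The elements of $U$ that occur in $\pi$ or in these copies number at most $e$. By (ii), the substructure on them has a homomorphism-embedding $g$ into a diagram with kernel $\kappa$, realized by some $G$.

Each frozen copy that is used comes from a pattern listed at some $i\le j$. The image of that pattern under $g$ is true in $G_i\subseteq G_j$. So $g$ extends to a homomorphism from $\mathcal D_0$ and these copies into $G_j$, and $g(\pi)$ is true in $G_j$. If $\pi$ has no values, it lies in the $j$-th trace of $\kappa$. Otherwise $g$ is an embedding on $\mathrm{val}(\pi)$, and again $\pi$ is listed at $j$.

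Thus the diagram of $H$ on $U$ has kernel $\kappa$, and the identity is a homomorphism-embedding of $U$ into it. By Theorem 8, $\mathcal K$ is Ramsey.

To finish, amalgamate the given family over $\emptyset$ into one diagram. Colour a set $Y$ of at most $k$ values by the list of the colours of the records with value set $Y$, enumerated using the order of $Y$. The number of such lists is bounded. Apply the Ramsey property successively to each isomorphism type of a diagram with between 1 and $k$ values. A record without values is the only record of its type. ∎

**Colouring a Growing History.** If Lemma 9 is applied to a whole play, the colour given in an early round may depend on later traces. Such a colouring is not a controller. The next theorem removes this dependence.

A *move sequence* $(X_1,H_1),\dots,(X_r,H_r)$ consists of finite sets $X_1\supseteq\dots\supseteq X_r$ of values and boards $H_1\subseteq\dots\subseteq H_r$. A *painter* with $q$ colours assigns to every move sequence a $q$-colouring of the records over its last set. For a given sequence, $\chi_r$ denotes the colouring assigned to its first $r$ moves.

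**Theorem 10 (On-line Ramsey Theorem).** *For every painter and all $n,R\ge1$ there is a function $f$ from types to colours with the following property. For every $R$-history $G$ and every set $X$ of at most $n$ values, there are a move sequence of length $R$ and an increasing renaming $\iota\colon X\to X_R$ such that for all $r\le R$:*

*(a) $\iota$ maps $\mathrm{tr}(G_r,X)$ onto $\mathrm{tr}(H_r,\iota X)$;*

*(b) for every record $\bar a$ over $X$, the colour $\chi_r(\iota\bar a)$ is the value of $f$ on the $r$-type of $\bar a$ in $G$.*

*Proof.* We plan backwards. Let $\mathcal F_R$ contain one representative of each $R$-diagram with at most $n$ values. Suppose that the finite family $\mathcal F_r$ has been defined. For each kernel $\kappa$ occurring in it, let $Z_\kappa$ be given by Lemma 9 for the members with kernel $\kappa$. If $r>1$, let $\mathcal F_{r-1}$ consist of the diagrams $Z_\kappa^-$ obtained by deleting the last trace.

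Now we play forwards. For each kernel $\kappa$ in $\mathcal F_r$ we construct a sequence of $r$ moves whose diagram on $X_r$ is isomorphic to $Z_\kappa$. Once it is constructed, we apply Lemma 9 to its colouring $\chi_r$ and fix a resulting function $f_\kappa$.

For $r=1$, take any realization of $Z_\kappa$. For $r>1$, let $\kappa^-$ be $\kappa$ without its last trace, and start from the sequence for $\kappa^-$. Since $Z_\kappa^-\in\mathcal F_{r-1}$, there is a copy $X_r\subseteq X_{r-1}$ of $Z_\kappa^-$ on which $\chi_{r-1}$ is given by $f_{\kappa^-}$.

Take a history $K$ that realizes $Z_\kappa$. Rename it so that the values of $Z_\kappa$ become $X_r$, in order, and its other values are new. Put $H_r=H_{r-1}\cup K_r$. We have

$$\mathrm{tr}(H_{r-1},X_r)=\mathrm{tr}(K_{r-1},X_r)\subseteq\mathrm{tr}(K_r,X_r).$$

So Lemma 5 gives $\mathrm{tr}(H_r,X_r)=\mathrm{tr}(K_r,X_r)$, as required.

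Let $f$ agree with $f_\kappa$ on the types with kernel $\kappa$, and be arbitrary elsewhere. Given $G$ and $X$, let $\kappa$ be the kernel of their diagram, and take the move sequence for $\kappa$. The diagram has a copy $\iota X\subseteq X_R$ on which $\chi_R$ is given by $f$. This proves (a), and (b) for $r=R$. For $r<R$ we have $\iota X\subseteq X_{r+1}$, and $\chi_r$ is given by $f$ on $X_{r+1}$. ∎

## 7 Decoupled Processes

**From Controllers to Policies.** We turn a controller into a painter. The boards serve as upper bounds: the environment writes a watched fact only if it is on the current board. It does not matter whether the controller's choices allow all facts of the board to be written.

**Proposition 11.** *For every controller $\mathcal S$ there is a policy $\sigma$ such that, for every history $G$, every finite subset of $\mathrm{Out}(\sigma,G)$ is mapped by a renaming into a database reachable under $\mathcal S$.*

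*Proof.* Let $J$ be the largest number of changes of trace in a profile. Fix $n>J$. We construct a policy $\sigma_n$ that satisfies the claim whenever $G$ and the derivations of the facts in question involve at most $n$ values and at most $n$ times. There are finitely many policies, so one policy is $\sigma_n$ for infinitely many $n$. That policy proves the proposition.

A *colour* will assign to each decision place an outgoing decision or $\bot$. Let $q$ be the number of colours and $z$ the number of profiles. By Ramsey's theorem [20], choose $R$ so that for every $q^z$-colouring of the subsets of $\{1,\dots,R\}$ with at most $J+1$ elements, there are $2n$ numbers among which the colour of such a subset depends only on its size.

*The painter.* Given a move sequence of length at most $R$, the environment plays one round against $\mathcal S$ for each move. Put $c_r=(m+1)^{R-r}$.

Round $r$ begins by starting $c_{r-1}$ instances for each record over $X_r$. Call $(\bar a,p)$ *stocked* in round $r$ if $\bar a$ is over $X_r$ and at least $c_{r-1}$ instances with record $\bar a$ are now at $p$. For every stocked pair, set aside $m+1$ groups of $c_r$ of these instances. The first group does not move in this round. The pairs are then handled in a fixed order.

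- If $p$ is ordinary, assign one of the other groups to each outgoing transition $t$. Each member of that group traverses $t$, provided that $t$ is enabled at that moment and would write no watched fact outside $H_r$.
- If $p$ is a decision place and some decision is enabled, prompt all members of the other $m$ groups. Record a most frequent answer as the $p$-component of $\chi_r(\bar a)$. At least $c_r$ instances take this decision.

All components not set in this way are $\bot$. This defines a painter, with longer sequences coloured arbitrarily. Two properties will be used.

1. During round $r$ the watched part of the database is contained in $H_r$. This holds by (C2) and the first item above.
2. If $\bar a$ is over $X_{r+1}$, then $(\bar a,p)$ is stocked in round $r+1$ whenever it was stocked in round $r$, or $c_r$ instances with record $\bar a$ moved to $p$ in round $r$.

*The policy.* Let $f$ be given by Theorem 10. A profile with $j$ changes, together with rounds $r_1<\dots<r_j<r$, determines the $r$-type in which these changes occur at $r_1,\dots,r_j$. Colour the set $\{r_1,\dots,r_j,r\}$ by the function that sends each profile with $j$ changes to the value of $f$ on this type.

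By the choice of $R$, there are rounds $\rho_1<\dots<\rho_{2n}$ among which this value depends only on the profile $\varphi$. Call it $g(\varphi)$. Let $\sigma_n(p,\varphi)$ be the $p$-component of $g(\varphi)$ if that is a decision enabled according to $\varphi$. Otherwise make any choice that Definition 6 permits.

*The simulation.* Consider a history $G$ and finitely many derivations for $\sigma_n$, within the bound $n$. Let $X$ be the set of their values. Let $s_1<s_2<\cdots$ list the times of facts of $G$ and the times at which (D2) is applied. Form an $R$-history $G'$ by changing each time $s_i$ to $\rho_{2i-1}$. Then $G'_{\rho_{2i}}=G_{s_i}$.

Theorem 10 gives a move sequence and a renaming $\iota$ for $G'$ and $X$. We consider the corresponding play against $\mathcal S$ and prove the following by induction on $i$:

> If an application of (D2) at $s_i$ yields a database fact $\alpha$, then $\iota\alpha$ is in the database after round $\rho_{2i}$. If it yields $\mathit{At}_{p'}(\bar a)$, then $(\iota\bar a,p')$ is stocked in all later rounds.

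Take an application at $s_i$ for a transition $t$ leaving $p$ and a record $\bar a$. Put $r=\rho_{2i}$. The premises come from (D1) or from applications at earlier times. So $(\iota\bar a,p)$ is stocked in round $r$, and the images of all required facts are present when the round begins.

A negated fact used by the application lies outside $G_{s_i}$. By Theorem 10(a), its image lies outside $H_r$, and by property 1 it is absent throughout the round. Hence the images of the assignments used for $E_t$ and $B_t$ are matches throughout the round.

If $t$ is ordinary, then by (C4) it writes at most one watched fact for $\bar a$. That fact is in $G_{s_i}$, so its image is in $H_r$. Therefore the whole group assigned to $t$ traverses it.

If $t$ is a decision, then it is enabled, so the groups are prompted. Let $t'$ be the recorded answer, and let $\varphi$ be the profile of $\bar a$ in $G$ at $s_i$. Up to round $r$, the trace on $\mathrm{val}(\bar a)$ changes in $G'$ only at rounds among $\rho_1,\rho_3,\dots,\rho_{2i-1}$. So Theorem 10(b) shows that $t'$ is the $p$-component of $g(\varphi)$.

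When $\mathcal S$ chose $t'$, it was enabled in the database. By (C1) and property 1, it is enabled on $H_r$. By Theorem 10(a), it is enabled according to $\varphi$. Thus $t'=\sigma_n(p,\varphi)=t$.

In both cases at least $c_r$ instances with record $\iota\bar a$ traverse $t$. They write the image of any head obtained in the application, and property 2 applies to the target of $t$. This completes the induction. ∎

Together with Lemma 7, this gives the first main result.

**Theorem 12 (Domination).** *For every controller $\mathcal S$ of a decoupled process there is a policy $\sigma$ such that every database reachable under $\sigma$ is mapped by a renaming into a database reachable under $\mathcal S$. Moreover, the least cost of a controller equals $\min_\sigma\mathrm{cost}^*(\sigma)$, and a minimizing policy attains it.*

*Proof.* The first statement combines Lemma 7 and Proposition 11. A renaming maps distinct new answers to distinct new answers, since tuples in $Q(\mathcal D)$ contain only constants. So the policy of Proposition 11 has $\mathrm{cost}^*(\sigma)$ at most the cost of $\mathcal S$. By Lemma 7, the cost of any policy $\sigma$ is at most $\mathrm{cost}^*(\sigma)$. ∎

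**Evaluating a Policy.** It remains to compute $\mathrm{cost}^*(\sigma)$, which ranges over infinitely many histories.

The *view* of $G$ on a finite set $Y$ maps each pattern with values in $Y$ to the least time at which it is true, or to $\infty$. An instance of (D1)–(D3) involves at most $w$ values. The view on these values determines whether its *side conditions* hold, that is, the requirements on negated facts, on the profile and on the copied fact.

A *claim* is a triple $(\lambda,\alpha,s)$, where $\lambda$ is a view on $\mathrm{val}(\alpha)$. It is *valid* if $\alpha@s$ is derivable for some history with that view. We write $\lambda|_\alpha$ for the restriction of a view to $\mathrm{val}(\alpha)$.

**Lemma 13.** *The valid claims form the least set $\mathcal V$ with the following closure property. Let an instance of (D1)–(D3) derive $\alpha@s$ from premises $\beta_i@s'$. Let $\lambda$ be the view of some history on the values of the instance, and suppose that $\lambda$ satisfies its side conditions. If all $(\lambda|_{\beta_i},\beta_i,s')$ are in $\mathcal V$, then so is $(\lambda|_\alpha,\alpha,s)$.*

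*Proof.* Every valid claim is in $\mathcal V$, by induction on its derivation, using the views of the history that witnesses it.

Conversely, we show that the valid claims have the closure property. Let $G^0$ have view $\lambda$. For each premise choose a witnessing history $G^i$ and a derivation. Apply to these an increasing renaming that fixes $\mathrm{val}(\beta_i)$ and sends all their other values to new ones. This is possible because the order is dense, and it preserves profiles.

Add the histories $G^i$ to $G^0$ one at a time. At each addition the two sides share only $\mathrm{val}(\beta_i)$, and they have the same view on it. Apply Lemma 5 at every time and in both directions, taking for $Y$ all values of one side, including those in its derivations and in the rule instance. It shows that the union preserves the views of both sides. Thus all side conditions remain true. In the final union all premises are derivable and the rule instance applies. ∎

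Let

$$N=(|\mathcal P|+|Q|+|\mathcal D|)\cdot\bigl(2(|C|+w+1)\bigr)^w.$$

This number is polynomial in the data and exponential in the whole input. It bounds the number of patterns over a fixed set of $w$ values.

**Lemma 14.** *A policy has size $2^{N^{O(1)}}$, and $\mathrm{cost}^*(\sigma)$ can be computed from $\sigma$ in time $2^{N^{O(1)}}$.*

*Proof.* A profile is given by a record over $k$ fixed values and a chain of sets of at most $N$ patterns. This bounds the size of a policy.

Validity is invariant under order automorphisms of the values and of the positive times. Up to these, a rule instance together with a view is given by the rule, its assignments into $C$ and $w$ fixed values, and the relative order of $0$, $\infty$ and at most $N+2$ times. There are $2^{N^{O(1)}}$ possibilities.

To test whether a candidate $\lambda$ is the view of a history, form a frozen copy of each pattern $\pi$ with $0<\lambda(\pi)<\infty$, and give it time $\lambda(\pi)$. If some history has view $\lambda$, then at every time the union of these copies maps homomorphically into it, fixing the given values. In that case the union has view $\lambda$ as well. So it suffices to evaluate all patterns on the union.

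The least fixed point of Lemma 13 can therefore be computed, up to the automorphisms, in time $2^{N^{O(1)}}$.

By Lemma 5, histories and derivations on disjoint sets of values can be united if the histories have the same view on $\emptyset$. If a valid claim concerns an atom $\mathit{Ans}(\bar c)$ that contains a value, then uniting renamed copies gives arbitrarily many new answers, and $\mathrm{cost}^*(\sigma)=\infty$. Otherwise $\mathrm{cost}^*(\sigma)$ is the maximum, over the views $\lambda$ on $\emptyset$, of the number of tuples $\bar c\notin Q(\mathcal D)$ for which some claim $(\lambda,\mathit{Ans}(\bar c),s)$ is valid. ∎

**Complexity.** We can now prove the second main result.

**Theorem 15 (Optimal Control).** *For decoupled processes and conjunctive queries, the least cost of a controller and a policy attaining it are computable. The enforcement problem is 2NExpTime-complete in combined complexity and NExpTime-complete in data complexity. Hardness holds for $b=0$ and processes without negation.*

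*Proof.* By Theorem 12 and Lemma 14, it suffices to evaluate all policies. For the decision problem, guess a policy and test $\mathrm{cost}^*(\sigma)\le b$. This takes nondeterministic time $2^{N^{O(1)}}$.

For hardness, let $I$ be an ordered set of *indices*, with relations for membership, the first and last element, and successor. For data complexity, $I$ consists of $n$ constants and these relations are in $\mathcal D$. For combined complexity, $I=\{0,1\}^n$ and the relations are defined by the usual $O(n)$ Datalog rules. We use Lemma 3 with $\ell=2^{|I|}$.

Add a branch for records $(x,i,v)$. An ordinary transition checks that $i\in I$ and $v\in\{0,1\}$, and copies $\mathit{Claim}(x,i,v)$. Then the instance can always be accepted, which writes $\mathit{Bit}(x,i,v)$. It can be refused if both $\mathit{Claim}(x,i,0)$ and $\mathit{Claim}(x,i,1)$ hold. Only $\mathit{Claim}$ is watched, and the process is decoupled.

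Further rules derive $\mathit{Pos}(x)$ if $x$ has a bit at every index, $\mathit{Zero}(x)$ if it has the bit 0 at every index, and $\mathit{Next}(x,x')$ if the bits of $x$ and $x'$ spell consecutive numbers. Each test is the run of a fixed finite automaton along $I$, so a fixed number of Datalog rules expresses it.

If the controller refuses whenever it can, then $\mathit{Bit}(x,i,0)$ and $\mathit{Bit}(x,i,1)$ are never both written, because both claims would be present at the later decision. So an element with a bit at every index spells one fixed number. This gives (a). For (b), the environment takes a new value for each number and submits exactly its bits. No refusal is then enabled. ∎

## 8 Static Processes

If no watched relation is written, the controller needs no memory at all.

**Theorem 16.** *For static processes, Theorem 12 holds with policies that depend only on the place and on the record up to increasing renamings. The enforcement problem is NExpTime-complete in combined complexity and NP-complete in data complexity.*

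*Proof.* Every play has the empty history. Repeat Sections 5–7 with this as the only history, so that $\mathcal D_0$ is the only board. Diagrams are then plain ordered sets, and Lemma 9 follows directly from Ramsey's theorem. The renamings and unions in Theorem 10, Proposition 11 and Lemmas 13 and 14 produce no other history. Each set of values has just one view, computed from $\mathcal D_0$. Hence a policy has size $N^{O(1)}$ and is evaluated in time $N^{O(1)}$.

For hardness, use the tiling module with the indices of Theorem 15 as the elements of $\mathit{Pos}$, the first index as $\mathit{Zero}$ and the successor relation as $\mathit{Next}$. Lemma 3 applies with $\ell=n$ and $\ell=2^n$, respectively. ∎

Even here, the domain cannot be cut down to an elementary number of values. Put $h_1=6$ and $h_{j+1}=2^{h_j/2}$. This sequence grows like a tower of exponentials.

**Proposition 17.** *For every $k\ge2$ there are a static process and a query, of total size polynomial in $k$, for which stability is not enforceable, although some controller keeps the answer unchanged in all plays whose records contain at most $h_k$ distinct elements.*

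*Proof.* An instance with record $(x_1,\dots,x_k)$ must be given one of six colours $d$, which writes $\mathit{Col}(x_1,\dots,x_k,d)$. It may be refused if two adjacent entries are equal. The database is empty, and the query is

$$Q\leftarrow \mathit{Col}(X_1,\dots,X_k,T),\ \mathit{Col}(X_2,\dots,X_{k+1},T).$$

The environment wins by submitting all increasing $k$-tuples from a large set of values. By Ramsey's theorem, some $k+1$ values have all their $k$-tuples coloured alike.

With at most $h_k$ elements, the controller refuses whenever it can and otherwise uses the colour reduction of Cole and Vishkin [12]. Consider only tuples with distinct adjacent entries. We colour $j$-tuples with $h_{k-j+1}$ colours so that the prefix and the suffix of length $j$ of any $(j+1)$-tuple differ in colour.

For $j=1$, number the elements by first appearance. To colour a $(j+1)$-tuple, take the first bit position at which the colours of its prefix and suffix differ, together with the bit of the prefix at that position. If two overlapping $(j+1)$-tuples received the same pair, then the prefix and suffix of the first would agree at that position, which is false. For $j=k$ this uses six colours and avoids $Q$. ∎

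## 9 Related Work

The process model and the notion of stability are those of [21], where all choices are adversarial. Other work on data-aware processes obtains decidable verification by bounding the number of values in a state or run [3], by restricting access to recent values [1], or by locality conditions on updates [10].

Synthesis has been studied for state-bounded systems [9] and for processes with finitely many variables [13]. Seidl, Müller and Finkbeiner [22] study safety games on unbounded relational states. They obtain decidability for certain monadic games and give methods based on invariants. To our knowledge, none of these results covers games that combine relations of any arity, recursive rules and an unbounded database.

The absence of atomic read-write steps is known to help in verifying systems of anonymous processes with a finite shared memory [14]. Our groups of instances adapt the copying argument used there. Conditions (C2)–(C4) play the role of non-atomicity.

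Using Ramsey's theorem to make a solution depend only on order goes back to Ramsey [20]. Naor and Stockmeyer [18] used it for local distributed algorithms, and Theorem 16 is in that tradition. Bodirsky, Pinsker and Tsankov [6] obtain decision procedures from functions that are uniform on the types of a Ramsey structure. Evaluating Datalog over an infinite order by means of types is also a known technique (see [15]).

Recording parts of conjunctive patterns in order to obtain amalgamation comes from work on universal structures [11, 17], and Lemma 9 is an application of [17]. The technically closest results concern monotone monadic and guarded monotone SNP. Structural Ramsey theory is applied to these logics in [5, 4], and their containment problems are 2NExpTime-complete [8, 4]. There a structure is coloured after it is completely known. In our game the colours are chosen while the structure grows, and they influence how it can grow. Theorem 10 and Proposition 11 handle these two differences. The terminology of painters comes from on-line Ramsey theory [16], which studies such games on particular classes of graphs.

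## 10 Discussion and Conclusion

**Discussion.** The first statement of Theorem 12 does not refer to the query, apart from its constants. Policies therefore suffice in decoupled processes for avoiding any property of databases that is preserved under renamings and insertions. This includes Datalog queries with inequalities. The algorithm of Section 7 is stated for conjunctive queries, but a positive Datalog query can be computed by loops of the process into new, unwatched relations.

**Contributions.** We have shown that in decoupled processes one can decide whether a query can be kept stable, compute how many new answers must be accepted when it cannot, and construct an optimal controller. The controller is a finite table, although the game has no bound on instances or data. The complexity bounds are tight, and none of the four conditions on the process can simply be dropped.

**Open Questions.** Our results do not cover timestamps or instances that are already running. A running instance cannot be duplicated, so the grouping argument in Proposition 11 does not apply to it. We have also left open the case of a controller that schedules the instances as well, under an obligation to complete them. Finally, when the least cost is infinite, one would like to know the slowest growth of the answer that a controller can guarantee as a function of the number of instances.

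## References

1. P. A. Abdulla, C. Aiswarya, M. F. Atig, M. Montali, O. Rezine. Recency-bounded verification of dynamic database-driven systems. *PODS*, 2016.
2. F. G. Abramson, L. A. Harrington. Models without indiscernibles. *J. Symb. Log.* 43, 1978.
3. B. Bagheri Hariri, D. Calvanese, G. De Giacomo, A. Deutsch, M. Montali. Verification of relational data-centric dynamic systems with external services. *PODS*, 2013.
4. A. Barsukov, M. Pinsker, J. Rydval. Containment for guarded monotone strict NP. *ICALP*, 2025.
5. M. Bodirsky, F. Madelaine, A. Mottet. A proof of the algebraic tractability conjecture for monotone monadic SNP. *SIAM J. Comput.* 50, 2021.
6. M. Bodirsky, M. Pinsker, T. Tsankov. Decidability of definability. *J. Symb. Log.* 78, 2013.
7. E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.
8. P. Bourhis, C. Lutz. Containment in monadic disjunctive Datalog, MMSNP, and expressive description logics. *KR*, 2016.
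9. D. Calvanese, G. De Giacomo, M. Montali, F. Patrizi. Verification and synthesis in description logic based dynamic systems. *RR*, 2013.
10. D. Calvanese, S. Ghilardi, A. Gianola, M. Montali, A. Rivkin. Verification of data-aware processes via array-based systems. arXiv:1806.11459, 2018.
11. G. Cherlin, S. Shelah, N. Shi. Universal graphs with forbidden subgraphs and algebraic closure. *Adv. Appl. Math.* 22, 1999.
12. R. Cole, U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Inf. Control* 70, 1986.
13. M. de Leoni, P. Felli, M. Montali. Strategy synthesis for data-aware dynamic systems with multiple actors. *KR*, 2020.
14. J. Esparza, P. Ganty, R. Majumdar. Parameterized verification of asynchronous shared-memory systems. *J. ACM* 63, 2016.
15. M. Grohe, G. Schwandtner. The complexity of Datalog on linear orders. *Log. Methods Comput. Sci.* 5, 2009.
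16. J. A. Grytczuk, M. Hałuszczak, H. A. Kierstead. On-line Ramsey theory. *Electron. J. Combin.* 11, 2004.
17. J. Hubička, J. Nešetřil. All those Ramsey classes (Ramsey classes with closures and forbidden homomorphisms). *Adv. Math.* 356, 2019.
18. M. Naor, L. Stockmeyer. What can be computed locally? *SIAM J. Comput.* 24, 1995.
19. J. Nešetřil, V. Rödl. Partitions of finite relational and set systems. *J. Combin. Theory Ser. A* 22, 1977.
20. F. P. Ramsey. On a problem of formal logic. *Proc. London Math. Soc.* 30, 1930.
21. O. Savković, E. Marengo, W. Nutt. Query stability in monotonic data-aware business processes. *ICDT*, 2016. Extended version: arXiv:1512.06912.
22. H. Seidl, C. Müller, B. Finkbeiner. How to win first-order safety games. *VMCAI*, 2020.
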